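# The Next-State Representation Can Replace Coverage in Low-rank Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A bilinear Markov decision process (MDP) has two representations: $\phi$ for the state-action pair and $\psi$ for the next state. Existing guarantees for bounded expected regret and for offline reinforcement learning (RL) require the data to span the relevant features of $\phi$, regardless of $\psi$. We show that $\psi$ can remove almost all of this requirement. Suppose $\phi$ is a distribution over $d$ latent states, and each next state can come from at most $\ell$ of them. Then data of rank $2\ell$ can determine the whole transition kernel, however large $d$ is, and this rank is optimal. For $\ell=1$, almost any two feature vectors suffice. Online, we obtain bounded expected regret under a strictly weaker condition than spanning. Offline, we select a next-state representation from an arbitrary class. For well-spread features, the sample complexity is nearly linear in $\ell$, which is optimal, and logarithmic in $d$. A learner that is not given $\psi$ cannot dispense with spanning.

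## 1 Introduction

RL in large state spaces relies on representations that let an agent generalize from the state-action pairs it has seen. With linear function approximation, the reach of this generalization is usually identified with the span of the observed features. Offline algorithms ask the behavior policy to cover the features of a good policy. Online algorithms stop exploring when the optimal policy covers the features of all other actions.

Zhang et al. (2023) relax this requirement in the bilinear MDP $\mathbb P_h(s'|s,a)=\phi(s,a)^\top M_h^*\psi(s')$ of Yang and Wang (2020). Their algorithm ReLEX selects among several valid maps $\phi$, so each state-action pair needs to be spanned under only one of them. Their Remark 3.6 sets aside the selection of $\psi$, because the Q-function is linear in $\phi$ and the uncertainty is measured through $\phi$. This is accurate for their algorithm, but it leaves a question about the problem itself:

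*Can the representation of the next state reduce the coverage that RL needs?*

It can, because a transition kernel is nonnegative and normalized. Suppose a latent state is drawn from $\phi(s,a)$ and then emits the next state. Let the data contain only the features $(\frac13,\frac13,\frac13)$ and $(\frac16,\frac13,\frac12)$, and suppose three next states appear with these same probabilities. Least squares learns nothing in the direction $(1,-2,1)$. However, the likelihood ratio of a next state is an average of the ratios $\frac12,1,\frac32$ of the latent states that emit it. The first and third next states therefore come only from the first and third latent states, and they use up all of that mass. The whole kernel is determined.

Our contributions extend this observation to any dimension.

- We characterize the covariance matrices that determine every kernel in which each next state has at most $\ell$ latent sources. We call the condition *list coverage*. For $d>2\ell$, its least possible rank is exactly $2\ell$. Random features satisfy a robust version at rank $O(\ell\log(ed/\ell))$.
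- For online RL, we give Next-UCB, which has bounded expected regret under either list coverage or the assumption of Zhang et al. (2023). It does not need to know $\ell$, or whether either condition holds.
- For offline RL, we give Next-LCB, which selects a next-state representation from a class $\mathcal T$ with no realizability assumption on that class. For well-spread features and a fixed horizon, it needs $\tilde O(\ell\log|\mathcal T|/\epsilon^2)$ episodes, even when the value functions depend on all $d$ features.
- We prove that the rank $2\ell$ and the rate $\ell/\epsilon^2$ cannot be improved. We also prove that a learner without $\psi$ still needs spanning until its sample size is polynomial in the number of states.

**Notation.** We write $x=(s,a)$, $[d]=\{1,\dots,d\}$ and $\|u\|_\Lambda=\sqrt{u^\top\Lambda u}$. The positive and negative parts of $u$ are $u^+,u^-\ge0$, and $u_T$ is the restriction of $u$ to $T\subseteq[d]$. The map $\mathrm{clip}_I$ projects onto the interval $I$. The notation $\tilde O$ hides logarithmic factors.

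## 2 Related Works

**Constant regret.** Spanning conditions give bounded regret in contextual bandits (Hao et al., 2020; Papini et al., 2021a), linear MDPs (Papini et al., 2021b) and bilinear MDPs (Zhang et al., 2023). Papini et al. (2021b) prove that spanning is necessary when the rewards are unknown linear functions observed in Gaussian noise. Their theorem does not apply to the known rewards of the bilinear model. At a fixed confidence level, constant regret needs no coverage (Zhang et al., 2024), so we study expected regret. General instance-optimal theory (Dong and Ma, 2023) expresses the coefficient of $\log K$ as an optimization problem, but does not identify the structure studied here.

**Offline coverage.** Guarantees with linear features are stated through the inverse covariance of the data (Jin et al., 2021; Zanette et al., 2021; Nguyen-Tang et al., 2023; Amortila et al., 2026). They do not vanish when the relevant features leave the span of the data. The model-based coefficient of Uehara and Sun (2022) can in principle reflect nonnegativity. To our knowledge, it has not been bounded in such a case. Hao et al. (2021) obtain a logarithmic dependence on $d$ when only a few features affect the dynamics. Here all features matter, and each next state depends on a different few. Our estimator is related to importance weighting on observed action embeddings (Saito and Joachims, 2022), although our latent state is not observed. Securing validity through dual feasibility also appears in Ji et al. (2023).

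**Recovery from positivity.** A nonnegative $\ell$-sparse vector can be recovered from $2\ell+1$ moments, or robustly from $O(\ell\log(ed/\ell))$ random measurements (Donoho and Tanner, 2005; Kueng and Jung, 2018). Our proof for random features is this known argument, with the block decomposition used by Cohen et al. (2009). The exact threshold uses Chebyshev systems (Karlin and Studden, 1966) and the linear case of the van Kampen–Flores theorem (Matoušek, 2003). Our condition also exploits the normalization across next states, which is what makes two generic features sufficient for $\ell=1$. Nonlinear ICA likewise identifies an emission map from a few environments (Hyvärinen and Morioka, 2016), but assumes that the map is invertible. Our identification holds against all emission kernels.

## 3 Preliminaries

We consider an episodic MDP with horizon $H$, finite state and action sets $\mathcal S,\mathcal A$, known rewards $r_h\in[0,1]$, unknown kernels $\mathbb P_h$ for $h<H$, and a fixed initial distribution. The state and action sets may depend on $h$. We write $V_h^\pi,V_h^*,Q_h^*$ for the usual value functions, $[\mathbb P_hV](x)=\sum_{s'}\mathbb P_h(s'|x)V(s')$, and
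$$\mathrm{Regret}(K)=\sum_{k\le K}\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$

**Assumption 3.1.** The optimal action $\pi_h^*(s)$ is unique, and $V_h^*(s)-Q_h^*(s,a)\ge\mathrm{gap}_{\min}>0$ for every other action.

**Definition 3.2 (Yang and Wang, 2020).** A pair $(\phi,\psi)$, with values in $\mathbb R^d$ and $\mathbb R^{d'}$, is *admissible* if $\mathbb P_h(s'|x)=\phi(x)^\top M_h^*\psi(s')$ for some matrices $M_h^*$. Let $\Psi$ have rows $\psi(s')^\top$, and assume $K_\psi=\Psi^\top\Psi$ is invertible. After rescaling, the usual norm bounds are
$$\|\phi(x)\|_2\le1,\quad \|K_\psi^{-1}\psi(s')\|_2\le1,\quad \|M_h^*\|_F^2\le C_Md,\quad \|\Psi^\top v\|_2\le C_\psi\|v\|_\infty .$$

Our new coverage condition concerns a standard example of a low-rank MDP (Singh et al., 1995; Jin et al., 2020).

**Definition 3.3.** An *emission kernel* is a map $\mu:\mathcal S\to\mathbb R_+^d$ with $\sum_{s'}\mu(s')=\mathbf 1$. A representation $\phi$ is a *soft aggregation* if each $\phi(x)$ is a probability vector and $\mathbb P_h(s'|x)=\phi(x)^\top\mu_h(s')$ for emission kernels $\mu_h$. Within an admissible pair, we require $\mu_h=M_h^*\psi$. We set $L=d\max_x\|\phi(x)\|_\infty\in[1,d]$.

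The learner knows which representations are soft aggregations. For probability-vector features, the property is automatic whenever every unit vector is the feature of some state-action pair.

**Definition 3.4.** An *$\ell$-decoder* $\tau$ assigns a list $\tau(s')\subseteq[d]$ of size $\ell$ to each state. Its error at step $h$ is
$$\mathrm{err}_h(\tau)=\frac1d\sum_{s'}\sum_{i\notin\tau(s')}\mu_{h,i}(s').$$
Let $\mathrm{err}_h(\ell)$ be the minimum over all $\ell$-decoders.

This is the probability that a uniformly drawn latent state is missing from the list of the state it emits. In particular, $\mathrm{err}_h(\ell)=0$ exactly when every $\mu_h(s')$ has at most $\ell$ nonzero entries.

## 4 List Coverage

**Definition 4.1.** A matrix $\Lambda\succeq0$ has *$(\ell,\alpha,\gamma)$-list coverage* if there is $y\in\mathbb R^d$ such that, for all $u\in\mathbb R^d$ and all $T\subseteq[d]$ of size $\ell$,
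$$\frac1d\|u\|_1\le y^\top u+\frac\alpha d\sum_{i\notin T}u_i^-+\gamma\|u\|_\Lambda. \tag{4.1}$$
It has *$\ell$-list coverage* if this holds for some finite $\alpha,\gamma\ge0$.

The vector $u$ represents the estimation error in $\mu(s')$. When we sum over $s'$, normalization cancels the first term on the right. Nonnegativity bounds the second term by the list error, and the data control the third. Full rank corresponds to $y=0$ and $\alpha=0$.

**Theorem 4.2.** The following are equivalent.

(a) $\Lambda$ has $\ell$-list coverage.

(b) Some $y$ satisfies $y^\top u>0$ for every nonzero $u\in\ker\Lambda$ with at most $\ell$ negative entries.

(c) Let $\mu,\mu'$ be emission kernels on any common finite set. If every $\mu(s')$ has at most $\ell$ nonzero entries and $\Lambda\mu(\cdot)=\Lambda\mu'(\cdot)$, then $\mu=\mu'$.

When $\Lambda$ is the covariance of the observed features, $\Lambda\mu=\Lambda\mu'$ says that both kernels give the same transitions at all observed pairs. No sparsity is assumed for $\mu'$.

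**Theorem 4.3.**

(i) Let $p_1,\dots,p_d>0$, let $t_1,\dots,t_d$ be distinct, and let $\theta_1,\dots,\theta_{2\ell}$ be distinct. If $\mathrm{Im}(\Lambda)$ contains the $2\ell$ vectors $(p_ie^{\theta_jt_i})_{i\in[d]}$, then $\Lambda$ has $\ell$-list coverage.

(ii) If $d>2\ell$ and $\mathrm{rank}(\Lambda)<2\ell$, then $\ker\Lambda$ contains a nonzero $v$ for which $v^+$ and $v^-$ each have at most $\ell$ nonzero entries. Hence $\Lambda$ does not have $\ell$-list coverage.

(iii) Call $\xi/\|\xi\|_1$, with $\xi$ uniform on $\{1,3\}^d$, a *random feature*. Let $\Lambda=\frac1n\sum_j\phi_j\phi_j^\top$ for $n\ge c\,\ell\log(ed/\ell)$ independent random features, where $c$ is an absolute constant. With probability at least $1-2e^{-n/c}$, $\Lambda$ has $(\ell,8,102\sqrt\ell)$-list coverage with $y=0$. The population covariance has the same property.

**Remark 4.4.** For $\ell=1$, part (i) applies to any two positive vectors whose coordinatewise ratios are distinct. For general $\ell$, it applies to one-parameter exponential families such as the discretized Gaussian $\phi_i(x)\propto\exp(-(t_i-m(x))^2/2)$. Any $2\ell$ distinct means then give list coverage. Spanning the feature of a new mean requires $d$ distinct means. The constants in part (i) depend only on $\Lambda$ and $\ell$, but we do not make them explicit.

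## 5 Next-State Representations for Online RL

### 5.1 Next-UCB Algorithm

The learner has a finite class $\mathcal R$ of admissible pairs, with common bounds $d,C_M,C_\psi$. Definitions 3.3, 3.4 and 4.1 are read with the dimension of the representation concerned.

For each pair, let $\mathcal K_{\phi,\psi}$ be the set of matrices $M$ for which $\phi(x)^\top M\psi(\cdot)$ is a probability vector for every $x$. For a soft aggregation, we also require $M\psi(\cdot)$ to be an emission kernel. Set
$$\sqrt{\beta_k}=\sqrt{C_Md}+\sqrt{4d\log k+2\log(H|\mathcal R|k^3)}.$$

**Algorithm 1 (Next-UCB).** In episode $k$:

1. For each $h<H$ and $(\phi,\psi)\in\mathcal R$, compute
$$U_{h,\phi}^k=I+\sum_{j<k}\phi(x_h^j)\phi(x_h^j)^\top,\qquad \hat M=(U^k_{h,\phi})^{-1}\sum_{j<k}\phi(x_h^j)\psi(s_{h+1}^j)^\top K_\psi^{-1}.$$
2. Let $\mathcal C^k_{h,\phi,\psi}=\{M\in\mathcal K_{\phi,\psi}:\|(U_{h,\phi}^k)^{1/2}(M-\hat M)\|_F^2\le\beta_k\}$. If this set is empty, use $\mathcal K_{\phi,\psi}$.
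3. Set $Q_H^k=r_H$ and write $V_h^k=\max_aQ_h^k(\cdot,a)$. For $h=H-1,\dots,1$, set
$$Q_h^k(x)=r_h(x)+\min_{(\phi,\psi)\in\mathcal R}\ \max_{M\in\mathcal C^k_{h,\phi,\psi}}\phi(x)^\top M\Psi^\top V_{h+1}^k.$$
4. Follow the greedy policy $\pi^k$.

The regression and the minimum are those of ReLEX-UCB. The change is the intersection with $\mathcal K_{\phi,\psi}$, which makes each maximum a second-order cone program.

### 5.2 Constant Regret Bounds

Let $\Lambda_{h,\phi}=\mathbb E_{\pi^*}[\phi(x_h)\phi(x_h)^\top]$, and let $\sigma$ be the smallest nonzero eigenvalue among these matrices.

**Assumption 5.1.** For every $h<H$ and every $x$, some $(\phi,\psi)\in\mathcal R$ satisfies one of the following.

(A) $\phi(x)\in\mathrm{Im}(\Lambda_{h,\phi})$.

(B) $\phi$ is a soft aggregation, $\Lambda_{h,\phi}$ has $(\ell,\alpha,\gamma)$-list coverage, and $\alpha L\,\mathrm{err}_h(\ell)\le\mathrm{gap}_{\min}/(2H^2)$.

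**Theorem 5.2.** Under Assumptions 3.1 and 5.1, there is a threshold
$$k^*=\mathrm{poly}(d,H,C_M,C_\psi,\gamma,\sigma^{-1},\mathrm{gap}_{\min}^{-1},\log|\mathcal R|)$$
such that, for every $K$ and with $\tilde K=\min\{K,k^*\}$,
$$\mathbb E[\mathrm{Regret}(K)]\le\frac{8C_\psi^2H^4d\,\beta_{\tilde K}\log(\tilde K+1)}{\mathrm{gap}_{\min}}+3H.$$
Without Assumption 5.1, the bound holds with $\tilde K=K$.

**Remark 5.3.** Alternative (A) alone is Assumption 4.2 of Zhang et al. (2023), and (B) makes our assumption strictly weaker. For example, suppose distinct latent states emit disjoint sets of next states. The regret is then bounded as soon as $\pi^*$ visits two generic feature vectors at each step. This holds even when the transition kernel has rank $d$. For $d>2$, no admissible representation can then satisfy (A) from two visited pairs, since (A) would force the kernel to have rank at most two.

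## 6 Next-State Representations for Offline RL

### 6.1 Next-LCB Algorithm

Offline, we can drop the admissibility of the next-state representation. The learner has a soft aggregation $\phi$ and an arbitrary finite class $\mathcal T$ of $\ell$-decoders.

**Assumption 6.1.** The data are $K=nH$ independent trajectories from one behavior policy. For every $h<H$, the covariance $\tilde\Lambda_h=\mathbb E[\phi(x_h)\phi(x_h)^\top]$ under that policy has $(\ell,\alpha,\gamma)$-list coverage with vector $y_h$.

The behavior policy may be unknown and deterministic. The algorithm takes $(y_h,\alpha,\gamma)$ as input. These quantities describe only the logged features.

Split the trajectories into $H$ folds, and let $(x_j,s_j')_{j\le n}$ be the step-$h$ transitions of fold $h$. For a pair $x$, a list $T$ and $t\in[0,1]$, let $\omega(x,T,t)\in\mathbb R^n$ be the vector of least Euclidean norm such that
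$$q=t\phi(x)+2Ly_h-\frac1n\sum_j\omega_j\phi(x_j)\quad\text{satisfies}\quad q_T=0,\qquad 0\le q\le\frac{2\alpha L}d\mathbf 1. \tag{6.1}$$
Set $\omega=0$ if this is infeasible. The logged features must match the target exactly only on the list $T$, and the weights may change with the next state.

**Algorithm 2 (Next-LCB).** Given $\iota>0$, put $\nu=2\gamma L^{3/2}$, $R=\nu\sqrt{n/\iota}$ and $\Gamma=4\nu\sqrt{\iota/n}$. Set $Q_H=r_H$ and write $V_h=\max_aQ_h(\cdot,a)$. For $h=H-1,\dots,1$, compute
$$\hat P_{h,\tau}(x)=\frac1n\sum_j\mathrm{clip}_{[-R,R]}\,\omega_j\big(x,\tau(s_j'),V_{h+1}(s_j')/H\big)-2Ly_h^\top\mathbf 1,$$
$$Q_h(x)=r_h(x)+\mathrm{clip}_{[0,H-h]}\Big(H\max_{\tau\in\mathcal T}\big(\hat P_{h,\tau}(x)-\Gamma\big)\Big).$$
Output the greedy policy $\pi$.

As in ReLEX-LCB, the largest pessimistic estimate is selected at each pair. A wrong decoder can only bias the estimate downward, because $q\ge0$.

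### 6.2 Gap-dependent Sample Complexity

**Theorem 6.2.** Suppose Assumption 6.1 holds and $n\ge8(\gamma L)^4\log(2d^2H/\delta)$. Define
$$B=2\alpha LH\sum_{h<H}\min_{\tau\in\mathcal T}\mathrm{err}_h(\tau)+16\gamma L^{3/2}H^2\sqrt{\iota/n}.$$

(i) If $\iota=\log(2L|\mathcal A||\mathcal T|K/\delta)$, then with probability at least $1-2\delta$,
$$\mathbb E_{s_1}[V_1^*(s_1)-V_1^\pi(s_1)]\le B+2H/n.$$

(ii) If $\iota=\log(2H|\mathcal S||\mathcal A||\mathcal T|/\delta)$, Assumption 3.1 holds and $B<\mathrm{gap}_{\min}$, then $\pi=\pi^*$ with probability at least $1-2\delta$.

**Remark 6.3.** The condition on $n$ serves only to transfer list coverage to the empirical covariance. If the logged features are random features, Theorem 4.3(iii) does this directly. If also $L=O(1)$ and $\mathcal T$ contains an error-free decoder for each step, an $\epsilon$-optimal policy is found from
$$K=O\Big(\frac{H^5\ell\,\iota}{\epsilon^2}+H\ell\log\frac{ed}\ell+H\log\frac H\delta\Big)$$
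episodes. When $\log|\mathcal T|$ is small, this can be exponentially smaller than $d$.

**Remark 6.4.** A known admissible $\psi$ supplies a decoder class: list the $\ell$ largest entries of $M\psi(s')$, breaking ties by index, as $M$ varies. This class contains an optimal decoder. Each member is determined by the signs of at most $d^2|\mathcal S|$ linear forms in $M$, so $\log|\mathcal T|=O(dd'\log(d|\mathcal S|))$. Theorem 6.2 therefore applies to bilinear MDPs with data of rank $2\ell$.

## 7 Lower Bounds

All instances have $H=2$. At step 1 the reward is zero, action 0 has feature $\phi(s,0)$, and action 1 has a fixed feature $\phi_*$. Every step-1 state has positive probability, and step 2 has one action. The behavior policy plays action 0, and $\Lambda=\mathbb E[\phi(s,0)\phi(s,0)^\top]$.

**Theorem 7.1 (Rank).** Let $d>2\ell$, and let the features $\phi(\cdot,0)$ be any positive probability vectors with $\mathrm{rank}(\Lambda)<2\ell$. There are $\phi_*$ and two MDPs with the same known $(\phi,\psi)$ and $\mathrm{err}_1(\ell)=0$ such that:

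- The offline data have the same law in both, but the optimal actions differ.
- Any online algorithm with expected regret $O(K^{0.9})$ on both has expected regret $\Omega(\log K)$ on the one where action 0 is optimal.

**Theorem 7.2 (The role of $\psi$).** Fix any probability-vector features with $\phi_*\notin\mathrm{Im}(\Lambda)$. There is $\eta>0$ such that, for every multiple $N$ of $d$, there are families $\mathcal F^-,\mathcal F^+$ of MDPs with $2N$ next states and the following properties. Every member has gap $\eta$ and $\mathrm{err}_1(1)=0$. It also has an admissible $\psi$ with $d'=2d$, $C_\psi=\sqrt{2d}$ and $C_M=1$. Action 0 is optimal in $\mathcal F^-$ and action 1 in $\mathcal F^+$. For a learner that is not given $\psi$:

- Offline, if $K\le\sqrt{N/(2d)}$, it loses at least $\eta/2$ with probability at least $1/4$ on some member.
- Online, if $K\le(N/d)^{1/3}$ and its expected regret is at most $K^{0.9}$ on all members, then its expected regret is at least $c_1\log K-c_2$ on some member of $\mathcal F^-$. Here $c_1,c_2>0$ depend only on $\eta$.

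**Remark 7.3.** Theorem 7.2 holds even when $\Lambda$ has rank $d-1$. Given $\psi$, two generic features already make the regret on $\mathcal F^-$ bounded independently of $K$ and $N$.

**Theorem 7.4 (Sample complexity).** Let $\ell$ be an even divisor of $d$, let $\epsilon\le1/16$, and let $\phi(s,0)$ be distributed as a random feature. There are two MDPs with $L\le3$ and a common, known, error-free $\ell$-decoder such that any offline algorithm using $K\le\ell/(2048\epsilon^2)$ episodes loses at least $\epsilon$ with probability at least $1/4$ on one of them.

For a fixed horizon, this matches Remark 6.3 up to logarithmic factors. The case $\ell=d$ shows that the same features can require $\Omega(d/\epsilon^2)$ episodes when no short list is available.

## 8 Conclusion and Future Work

For soft aggregations, the next-state representation determines how much coverage is needed. The list size replaces the dimension, both in the required rank of the data and in the offline sample complexity. The new cases rely on known rewards and probability-vector features, and the offline bound is nearly dimension-free only when $L$ is small. It remains open to find the analogue of the list size for other feature geometries, and to select among inadmissible decoders online.

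## References

- Abbasi-Yadkori, Pál and Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Amortila, Huang, Krishnamurthy and Jiang (2026). A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030.
- Cohen, Dahmen and DeVore (2009). Compressed sensing and best $k$-term approximation. *J. AMS*.
- Dani, Hayes and Kakade (2008). Stochastic linear optimization under bandit feedback. *COLT*.
- Dann, Mansour, Mohri, Sekhari and Sridharan (2021). Agnostic reinforcement learning with low-rank MDPs and rich observations. arXiv:2106.11519.
- Dong and Ma (2023). Asymptotic instance-optimal algorithms for interactive decision making. *ICLR*.
- Donoho and Tanner (2005). Sparse nonnegative solution of underdetermined linear equations by linear programming. *PNAS*.
- Foucart and Rauhut (2013). *A Mathematical Introduction to Compressive Sensing*.
- Hao, Duan, Lattimore, Szepesvári and Wang (2021). Sparse feature selection makes batch reinforcement learning more sample efficient. *ICML*.
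- Hao, Lattimore and Szepesvári (2020). Adaptive exploration in linear contextual bandit. *AISTATS*.
- Hyvärinen and Morioka (2016). Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *NeurIPS*.
- Ji, Lei and Spector (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. Preprint.
- Jin, C., Yang, Wang and Jordan (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- Jin, Y., Yang and Wang (2021). Is pessimism provably efficient for offline RL? *ICML*.
- Karlin and Studden (1966). *Tchebycheff Systems*.
- Kueng and Jung (2018). Robust nonnegative sparse recovery and the nullspace property of 0/1 measurements. *IEEE Trans. Inf. Theory*.
- Lattimore and Szepesvári (2020). *Bandit Algorithms*.
- Matoušek (2003). *Using the Borsuk–Ulam Theorem*.
- Nguyen-Tang, Yin, Gupta, Venkatesh and Arora (2023). On instance-dependent bounds for offline reinforcement learning with linear function approximation. *AAAI*.
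- Papini, Tirinzoni, Restelli, Lazaric and Pirotta (2021a). Leveraging good representations in linear contextual bandits. arXiv:2104.03781.
- Papini, Tirinzoni, Pacchiano, Restelli, Lazaric and Pirotta (2021b). Reinforcement learning in linear MDPs: Constant regret and representation selection. arXiv:2110.14798.
- Saito and Joachims (2022). Off-policy evaluation for large action spaces via embeddings. *ICML*.
- Singh, Jaakkola and Jordan (1995). Reinforcement learning with soft state aggregation. *NeurIPS 7*.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Uehara and Sun (2022). Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*.
- Yang and Wang (2020). Reinforcement learning in feature space: Matrix bandit, kernels, and regret bound. *ICML*.
- Zanette, Wainwright and Brunskill (2021). Provable benefits of actor-critic methods for offline reinforcement learning. *NeurIPS*.
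- Zhang, Fan, He and Gu (2024). Achieving constant regret in linear Markov decision processes. *NeurIPS*.
- Zhang, He, Zhou, Zhang and Gu (2023). Provably efficient representation selection in low-rank Markov decision processes: From online to offline RL. *UAI*. arXiv:2106.11935.

## A Proofs for Section 4

**Lemma A.1.** Let $\Lambda$ have $(\ell,\alpha,\gamma)$-list coverage. Let $\mu,\mu'$ be emission kernels, let $u=\mu'-\mu$, and let $\mathrm{err}(\ell)$ be the list error of $\mu$. Then
$$\frac1d\sum_{s'}\|u(s')\|_1\le\alpha\,\mathrm{err}(\ell)+\gamma\sum_{s'}\|u(s')\|_\Lambda.$$
If $u(s')=\Delta\psi(s')$, the last sum is at most $2C_\psi\|\Lambda^{1/2}\Delta\|_F$.

*Proof.* Apply (4.1) to $u(s')$ with the list of an optimal decoder, and sum over $s'$. The first claim follows from $\sum_{s'}u(s')=0$ and $u^-(s')\le\mu(s')$.

For the second claim, any $z$ satisfies
$$\sum_{s'}|z^\top\psi(s')|=\max_{\|v\|_\infty\le1}z^\top\Psi^\top v\le C_\psi\|z\|_2.$$
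With $G=\Lambda^{1/2}\Delta$ and a standard Gaussian vector $g$,
$$\sum_{s'}\|G\psi(s')\|_2=\sqrt{\pi/2}\;\mathbb E\sum_{s'}|g^\top G\psi(s')|\le2C_\psi\mathbb E\|G^\top g\|_2\le2C_\psi\|G\|_F.\qquad\square$$

### A.1 Proof of Theorem 4.2

Lemma A.1 gives (a)⇒(c). Let $\mathcal N$ be the set of vectors in $\ker\Lambda$ with at most $\ell$ negative entries.

*(c)⇒(b).* The claim is trivial if $\mathcal N=\{0\}$. Otherwise, $\mathcal N$ is a finite union of polyhedral cones, and we collect their finitely many nonzero generators. By Gordan's alternative, either some $y$ is positive on every generator, which gives (b), or a nontrivial nonnegative combination of the generators vanishes.

In the second case, there are nonzero $u_1,\dots,u_m\in\mathcal N$ with $\sum_ju_j=0$. Scale them so that $w=\sum_ju_j^-=\sum_ju_j^+\le\mathbf 1$. Put $\mu(j)=u_j^-$ and $\mu'(j)=u_j^+$. For each $i\in[d]$, add a state on which both kernels equal $(1-w_i)e_i$. These two emission kernels contradict (c).

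*(b)⇒(a).* The function
$$F(u)=\min_{|T|=\ell}\sum_{i\notin T}u_i^-+\|u\|_\Lambda$$
is continuous, nonnegative and positively homogeneous, and it vanishes exactly on $\mathcal N$. By (b), the increasing open sets $\{u:y^\top u+tF(u)>0\}$, for $t>0$, cover the unit sphere. By compactness, there are $t,c>0$ with $y^\top u+tF(u)\ge c\|u\|_1$ for all $u$. Dividing by $cd$ gives (4.1). $\square$

### A.2 Proof of Theorem 4.3

*(i)* By Rolle's theorem and induction, a nontrivial combination of $m$ distinct real exponentials has at most $m-1$ zeros, counted with multiplicity. Hence the span of $e^{\theta_1t},\dots,e^{\theta_{2\ell}t}$ can match any values and first derivatives at $\ell$ points.

Fix $\theta_*>\max_j\theta_j$ and put $y_i=p_ie^{\theta_*t_i}$. For $|T|=\ell$, choose
$$f_T(t)=e^{\theta_*t}-\sum_jc_je^{\theta_jt}$$
with a double zero at each $t_i$, $i\in T$. These account for all $2\ell$ possible zeros. Thus $f_T$ never changes sign and has no other zero. It is positive for large $t$, so $f_T(t_i)>0$ for $i\notin T$.

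Now let $u\in\ker\Lambda$ have all its negative entries in $T$. Then
$$y^\top u=\sum_{i\notin T}p_if_T(t_i)u_i\ge0.$$
Equality forces $u$ to be supported on $T$. By interpolation, the restrictions of $\mathrm{Im}(\Lambda)$ to $T$ fill $\mathbb R^T$, so in that case $u=0$. This verifies Theorem 4.2(b).

*(ii)* The vectors of $\ker\Lambda$ supported on $[2\ell+1]$ form a space of dimension at least two, whose unit sphere is connected. Consider the subsets of this sphere with at least $\ell+1$ positive entries and with at least $\ell+1$ negative entries. They are open, disjoint and exchanged by $v\mapsto-v$. They therefore cannot cover the sphere, which gives the required $v$. Both $v$ and $-v$ lie in $\mathcal N$, so Theorem 4.2(b) fails.

*(iii)* Write $\phi_j=\xi_j/\|\xi_j\|_1$ and
$$E(u)=\Big(\frac1n\sum_j(\xi_j^\top u)^2\Big)^{1/2}\le3d\|u\|_\Lambda.$$
Let $G$ have the $m=\lfloor n/2\rfloor$ rows $(\xi_{2j}-\xi_{2j-1})^\top/\sqrt{2m}$. Then $\|Gu\|_2\le2E(u)$. The entries of $\sqrt m\,G$ are independent, centered and bounded, with variance one.

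For such matrices, Foucart and Rauhut (2013, Theorem 9.2) give an absolute constant $c_0$ with the following property. If $m\ge c_0r\log(ed/r)$, then with probability at least $1-2e^{-m/c_0}$,
$$\tfrac12\|u\|_2\le\|Gu\|_2\le\tfrac32\|u\|_2\quad\text{for all $r$-sparse }u.$$
We apply this with $r=\min\{576\ell,d\}$.

Sort the coordinates of any $u$ by decreasing magnitude into blocks $S_0,S_1,\dots$ of size $r$, the last possibly smaller. For $j\ge1$, we have $\|u_{S_j}\|_2\le\|u_{S_{j-1}}\|_1/(24\sqrt\ell)$. Hence, for $|T|=\ell$,
$$\|u_T\|_1\le\sqrt\ell\,\|u_{S_0}\|_2\le\sqrt\ell\Big(2\|Gu\|_2+3\sum_{j\ge1}\|u_{S_j}\|_2\Big)\le4\sqrt\ell\,E(u)+\tfrac18\|u\|_1.$$
The average $\bar\xi$ lies in $[1,3]^d$ and satisfies $|\bar\xi^\top u|\le E(u)$. Thus $\|u^+\|_1\le3\|u^-\|_1+E(u)$, and
$$\|u\|_1\le4\|u_T\|_1+4\sum_{i\notin T}u_i^-+E(u).$$
Combining the last two displays gives
$$\|u\|_1\le8\sum_{i\notin T}u_i^-+34\sqrt\ell\,E(u),$$
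which is (4.1) with the stated constants. The population statement follows by letting $n\to\infty$. $\square$

## B Proof of Theorem 5.2

Let $\mathcal E_k$ be the event that every true matrix lies in its episode-$k$ ellipsoid. The first lemma uses the recursion of Dani et al. (2008), as in Yang and Wang (2020).

**Lemma B.1.** $\Pr(\mathcal E_k)\ge1-k^{-3}$.

*Proof.* Fix $h$ and a pair. The target $Y=K_\psi^{-1}\psi(s')$ has norm at most one and conditional mean $M^{*\top}\phi$. Let $\zeta=Y-M^{*\top}\phi$, $S=\sum_j\phi_j\zeta_j^\top$ and $Z=\mathrm{tr}(S^\top U^{-1}S)$.

Put $w=\phi^\top U^{-1}\phi$ and $g=S^\top U^{-1}\phi$. By the Sherman–Morrison formula, one new sample increases $Z$ by
$$X+\frac{w\|\zeta\|_2^2}{1+w},\qquad X=\frac{2\zeta^\top g-\|g\|_2^2}{1+w}.$$
Hoeffding's lemma gives $\mathbb E[e^{X/2}\mid\text{past},\phi]\le1$. Hence the terms $X$ sum to at most $2\log(1/\delta)$ with probability at least $1-\delta$. The remaining terms sum to at most $4\log\det U\le4d\log k$.

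Finally, $U^{1/2}(\hat M-M^*)=U^{-1/2}(S-M^*)$ has Frobenius norm at most $\sqrt Z+\sqrt{C_Md}$. Take $\delta=1/(H|\mathcal R|k^3)$ and a union bound. $\square$

Define the surplus $e_h^k=Q_h^k-r_h-\mathbb P_hV_{h+1}^k$, with $e_H^k=0$. Let $t$ be the first step of episode $k$ at which a suboptimal action is taken. Put $D_k=V_t^*(s_t^k)-V_t^{\pi^k}(s_t^k)$, or $D_k=0$ if there is no such step. Then either $D_k=0$ or $D_k\ge\mathrm{gap}_{\min}$.

Write $\mathbb E_k$ for expectation given the earlier episodes. Since the actions before $t$ are optimal, the conditional expected regret of episode $k$ is $\mathbb E_kD_k$. Fix one pair in $\mathcal R$ and let
$$W_k=\sum_{h<H}\|\phi(x_h^k)\|^2_{(U_{h,\phi}^k)^{-1}}\in[0,H].$$
The elliptical potential lemma (Abbasi-Yadkori et al., 2011) gives $\sum_{k\le K}W_k\le2dH\log(K+1)$.

**Lemma B.2.** On $\mathcal E_k$, we have $D_k\le H\max_{h,x}e_h^k(x)$ and $\mathbb E_kD_k^2\le4C_\psi^2H^3\beta_k\,\mathbb E_kW_k$.

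*Proof.* The algorithm uses only valid kernels, so $0\le V_h^k\le H$. On $\mathcal E_k$, the true matrix is feasible. Hence $e_h^k\ge0$, and backward induction gives $V_h^k\ge V_h^*$. Therefore
$$V_t^*(s)-V_t^{\pi^k}(s)\le\mathbb E_{\pi^k}\Big[\sum_{h\ge t}e_h^k(x_h)\,\Big|\,s_t=s\Big].$$
This proves the first claim. Cauchy–Schwarz in the ellipsoid gives
$$e_h^k(x)\le2C_\psi H\sqrt{\beta_k}\,\|\phi(x)\|_{(U^k_{h,\phi})^{-1}}.$$
The second claim follows from Jensen's inequality and $(\sum_he_h)^2\le H\sum_he_h^2$. $\square$

Since $D_k\le D_k^2/\mathrm{gap}_{\min}$ and $\sum_kk^{-3}\le2$, for every $K$ we obtain
$$\mathbb E[\mathrm{Regret}(K)]\le\frac{8C_\psi^2H^4d\beta_K\log(K+1)}{\mathrm{gap}_{\min}}+2H. \tag{B.1}$$

The next lemma follows the covariance-growth strategy of Papini et al. (2021b) and Zhang et al. (2023).

**Lemma B.3.** For $k\ge2$, define
$$J_k=\frac{32C_\psi^2H^4d\beta_k\log k}{\mathrm{gap}_{\min}^2}+\sqrt{8k\log(dH|\mathcal R|k^2)}.$$
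If $J_k\le\sigma k/8$, then with probability at least $1-10k^{-2}$, the event $\mathcal E_k$ holds and $U^k_{h,\phi}\succeq\frac k8\Lambda_{h,\phi}$ for all $h,\phi$.

*Proof.* All events $\mathcal E_j$ with $k/2\le j\le k$ hold except with probability $8k^{-2}$. Since $\mathbb E_je^{-W_j/H}\le e^{-\mathbb E_jW_j/(2H)}$, with probability at least $1-k^{-2}$,
$$\sum_{j<k}\mathbb E_jW_j\le2\sum_{j<k}W_j+4H\log k\le8dH\log k.$$
Let $p_j$ be the conditional probability that $D_j>0$. By Lemma B.2 and Markov's inequality, $\sum_{k/2\le j<k}p_j$ is at most the first term of $J_k$.

Let $X_j=\phi(x_h^j)\phi(x_h^j)^\top$ if episode $j$ follows $\pi^*$ through step $h$, and let $X_j=0$ otherwise. Then $\mathbb E_jX_j\succeq\Lambda_{h,\phi}-p_jI$.

The matrix Azuma inequality (Tropp, 2012) bounds the top eigenvalue of a sum of at most $k$ symmetric martingale differences, each of norm at most one, by $\sqrt{8k\log(d/\delta)}$ with probability at least $1-\delta$. Thus, outside a further event of probability $k^{-2}$,
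$$\sum_{k/2\le j<k}X_j\succeq\frac k4\Lambda_{h,\phi}-J_kI\quad\text{for all }h,\phi.$$
Almost surely, each $X_j$ vanishes on $\ker\Lambda_{h,\phi}$. We may therefore replace $I$ by the projection onto $\mathrm{Im}(\Lambda_{h,\phi})$, which is at most $\Lambda_{h,\phi}/\sigma$. Since $U_{h,\phi}^k\succeq\sum_jX_j$, the lemma follows. $\square$

*Proof of Theorem 5.2.* On the event of Lemma B.3, every feasible $M$ satisfies
$$\|\Lambda_{h,\phi}^{1/2}(M-M_h^*)\|_F\le6\sqrt{\beta_k/k}=:\varepsilon_k.$$
Fix $h$ and $x$, and use the pair given by Assumption 5.1. Under (A),
$$e_h^k(x)\le HC_\psi\sigma^{-1/2}\varepsilon_k.$$
Under (B), Lemma A.1 and $\|\phi(x)\|_\infty\le L/d$ give
$$e_h^k(x)\le HL\big(\alpha\,\mathrm{err}_h(\ell)+2\gamma C_\psi\varepsilon_k\big).$$
Lemma B.2 now yields
$$D_k\le\tfrac12\mathrm{gap}_{\min}+H^2C_\psi\max\{\sigma^{-1/2},2\gamma d\}\,\varepsilon_k.$$

Since $\beta_k$ grows logarithmically, there is a polynomial threshold $k^*\ge10$ beyond which $J_k\le\sigma k/8$ and this bound is less than $\mathrm{gap}_{\min}$. For $k>k^*$, we then have $D_k=0$ with probability at least $1-10k^{-2}$. These episodes contribute at most $10H/k^*\le H$ to the expected regret. Apply (B.1) to the earlier episodes. $\square$

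## C Proof of Theorem 6.2

Let $\hat\Lambda_h=\frac1n\sum_j\phi(x_j)\phi(x_j)^\top$. Call fold $h$ *covered* if $\hat\Lambda_h$ satisfies (4.1) with $(2y_h,2\alpha,2\gamma)$.

**Lemma C.1.** With probability at least $1-\delta$, every fold $h<H$ is covered.

*Proof.* The entries of $\phi\phi^\top$ lie in $[0,L^2/d^2]$. By Hoeffding's inequality and the condition on $n$, with probability at least $1-\delta$, all entries of all $\hat\Lambda_h-\tilde\Lambda_h$ have magnitude at most $1/(2\gamma d)^2$. Hence
$$\gamma\|u\|_{\tilde\Lambda_h}\le\gamma\|u\|_{\hat\Lambda_h}+\frac{\|u\|_1}{2d}.$$
Substitute this into (4.1) and rearrange. $\square$

**Lemma C.2.** On a covered fold, (6.1) is always feasible and $\frac1n\|\omega(x,T,t)\|_2^2\le(2\gamma L)^2$.

*Proof.* Let $\mathcal Q$ be the box allowed for $q$, and let
$$\mathcal W=\Big\{\frac1n\sum_j\omega_j\phi(x_j):\frac1n\|\omega\|_2^2\le(2\gamma L)^2\Big\}.$$
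For every $u$,
$$\langle t\phi(x)+2Ly_h,-u\rangle\le\frac Ld\|u\|_1-2Ly_h^\top u\le\frac{2\alpha L}d\sum_{i\notin T}u_i^-+2\gamma L\|u\|_{\hat\Lambda_h}.$$
The right side is the support function of the compact convex set $\mathcal Q+\mathcal W$ at $-u$. By separation, $t\phi(x)+2Ly_h\in\mathcal Q+\mathcal W$. $\square$

**Lemma C.3.** Fix $h,x,\tau$. Condition on the later folds and on the pairs $(x_j)$ of a covered fold $h$. With probability at least $1-2e^{-\iota}$,
$$-\Gamma-2\alpha L\,\mathrm{err}_h(\tau)\le\hat P_{h,\tau}(x)-\frac{[\mathbb P_hV_{h+1}](x)}H\le\Gamma. \tag{C.1}$$

*Proof.* Under this conditioning, $V_{h+1}$ and the maps $\omega$ are fixed. The variables
$$X_j=\omega_j\big(x,\tau(s_j'),V_{h+1}(s_j')/H\big)$$
are independent. Let $q(s')$ be the corresponding vector in (6.1). Summing over the possible next states and using $\sum_{s'}\mu_h(s')=\mathbf 1$ gives
$$\frac1n\sum_j\mathbb EX_j=\frac{[\mathbb P_hV_{h+1}](x)}H+2Ly_h^\top\mathbf 1-\sum_{s'}q(s')^\top\mu_h(s').$$
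By (6.1), the last sum lies in $[0,2\alpha L\,\mathrm{err}_h(\tau)]$.

Let $\bar\mu_h=\mathbf 1^\top\mu_h/d$, which is a probability distribution. Since $\mathbb P_h(\cdot|x_j)\le L\bar\mu_h$, Lemma C.2 gives
$$\frac1n\sum_j\mathbb EX_j^2\le L(2\gamma L)^2=\nu^2.$$
Clipping therefore changes the average mean by at most $\nu^2/R$. With probability at least $1-2e^{-\iota}$, Bernstein's inequality bounds the deviation of the clipped average by $\sqrt{2\nu^2\iota/n}+4R\iota/(3n)$. These three terms sum to at most $\Gamma$. $\square$

*Proof of Theorem 6.2.* For a covered fold, let $\mathcal B_h$ be the set of pairs $x$ at which (C.1) fails for some $\tau$. For any other fold, put $\mathcal B_h=\emptyset$. Each fixed $x$ belongs to $\mathcal B_h$ with probability at most $2|\mathcal T|e^{-\iota}$.

Suppose all folds are covered, and let $\zeta_h=r_h+\mathbb P_hV_{h+1}-Q_h\in[-H,H]$. Since $\mathbb P_hV_{h+1}\in[0,H-h]$, outside $\mathcal B_h$ we have
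$$0\le\zeta_h\le2H\Gamma+2\alpha LH\min_\tau\mathrm{err}_h(\tau).$$
Telescoping and the greediness of $\pi$ give
$$V_h^*(s)-V_h^\pi(s)\le\sum_{h\le h'<H}\big(\mathbb E_{\pi^*}[\zeta_{h'}(x_{h'})\mid s_h=s]-\mathbb E_\pi[\zeta_{h'}(x_{h'})\mid s_h=s]\big). \tag{C.2}$$

For (i), define $\rho_h(s,a)=L\bar\mu_{h-1}(s)$ for $h\ge2$, and let $\rho_1(s,a)$ be the initial probability of $s$. Each $\rho_h$ has mass at most $L|\mathcal A|$ and dominates the step-$h$ occupancy of every policy. The choice of $\iota$ gives $\mathbb E\sum_h\rho_h(\mathcal B_h)\le\delta/n$. By Markov's inequality, the sum is at most $1/n$ with probability at least $1-\delta$. The bad pairs then contribute at most $2H/n$ to (C.2), averaged over $s_1$. The other pairs contribute at most $B$.

For (ii), a union bound makes every $\mathcal B_h$ empty with probability at least $1-\delta$. Then (C.2) is at most $B<\mathrm{gap}_{\min}$ for every $s$ and $h$, so $\pi=\pi^*$. $\square$

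## D Proofs for Section 7

We use two standard facts.

**Offline.** Suppose the losses of every policy in two instances sum to $\eta$, and the laws of the data are within $1/2$ in total variation. Then any learner loses at least $\eta/2$ with probability at least $1/4$ in one of the instances.

**Online.** Suppose action 0 has the same observation law in instances $-$ and $+$, and action 1 has finite KL divergence $D$ from $-$ to $+$. Suppose action 1 is worse by $\eta$ in $-$ and better by $\eta$ in $+$. Apply the divergence decomposition and the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020) to the event that action 1 is played at least $K/2$ times. The expected regrets $R^\pm$ then satisfy
$$R^-+R^+\ge\frac{\eta K}4\exp(-DR^-/\eta). \tag{D.1}$$

### D.1 Proof of Theorem 7.1

Take $v$ from Theorem 4.3(ii), normalized so that $\|v\|_\infty=1$ and $\mathbf 1^\top v\ge0$. Both $v^+$ and $v^-$ are nonzero, because $v$ is orthogonal to a positive vector. Let $\phi_*\propto2\cdot\mathbf 1+v$, so that $\eta=\phi_*^\top v/2>0$.

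The next states are *win*, *lose* and $1,\dots,d$. Their rewards are $1$, $0$ and $1/2$ respectively, and $\psi$ is their indicator representation. In instance $+$, put
$$\mu(\text{win})=v^+,\qquad\mu(\text{lose})=v^-,\qquad\mu(i)=(1-|v_i|)e_i.$$
In instance $-$, exchange the first two vectors.

Both instances have $\mathrm{err}_1(\ell)=0$, and a feature $\phi$ has value $\frac12\pm\frac12\phi^\top v$. Since $\phi(s,0)^\top v=0$, action 0 has the same transitions in both. This proves the offline claim. Action 1 has finite divergence, because $\phi_*^\top v^\pm>0$. The online claim follows from (D.1). $\square$

### D.2 Proof of Theorem 7.2

We hide the latent state behind a random labeling, as in Dann et al. (2021). Choose $v\in\ker\Lambda$ with $\|v\|_\infty=1$ and $\eta=\phi_*^\top v/4>0$.

The next states are $(o,m)\in\{0,1\}\times[N]$, with reward $o$. In each half, label the states by $[d]$, using every label $N/d$ times. In $\mathcal F^\pm$, latent state $i$ draws $o=1$ with probability $\frac12\pm\frac14v_i$. It then emits a uniform state of label $i$ in half $o$. The families range over all such labelings.

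Let $\psi$ be $d/N$ times the indicator vector of the pair (half, label). Then $K_\psi^{-1}\psi(s')$ is a unit vector and $M^*$ is a stochastic matrix. The stated constants follow.

Draw the labeling uniformly. Compare the resulting experiment with an ideal one, in which $m$ is uniform on $[N]$ and independent of everything else. Condition on the history, all latent states so far, and the current $o$. By symmetry, all unvisited indices in half $o$ are equally likely in either experiment. In episode $k$, a visited index has total probability at most $(k-1)d/N$ in both. The experiments can therefore be coupled to agree for $K$ episodes, except with probability $K^2d/(2N)$.

In the ideal experiment, action 0 yields a fair bit under both signs. The two offline mixtures are thus within $K^2d/N\le1/2$ in total variation, which proves the offline claim.

Action 1 yields a Bernoulli$(\frac12\pm\eta)$ bit, so (D.1) applies to the ideal experiment. If $K^3d\le N$, each ideal expected regret differs by at most one from the actual expected regret averaged over labelings. Hence the average over $\mathcal F^-$ is at least
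$$\frac\eta D\log\frac{\eta K}{8(K^{0.9}+1)}-1,$$
which proves the online claim. $\square$

### D.3 Proof of Theorem 7.4

Partition $[d]$ into groups of size $\ell$, and choose $v\in\{\pm1\}^d$ with sum zero on each group. Put $\phi_*=(2\cdot\mathbf 1+v)/(2d)$ and $\lambda=4\epsilon\le1/4$.

Latent state $i$ emits its group together with a reward bit of mean $\frac12\pm\lambda v_i$. The group is an error-free $\ell$-decoder.

We have $\phi(s,0)^\top v\le\phi_*^\top v=1/2$, and $\mathbb E[\phi(s,0)^\top v]=0$ by symmetry. The losses of any policy in the two instances therefore sum to $\lambda/2=2\epsilon$.

For a random feature $\phi$ and a group $T$,
$$\|\phi_T\|_1\ge\frac\ell{3d},\qquad \mathbb E(\phi_T^\top v_T)^2\le\frac1{d^2}\mathbb E\Big(\sum_{i\in T}(\xi_i-2)v_i\Big)^2=\frac\ell{d^2}.$$
Given the state and the group, the bit has mean $\frac12\pm\lambda m_T$, where $m_T=\phi_T^\top v_T/\|\phi_T\|_1\in[-1,1]$. The divergence between these two Bernoulli laws is at most $\frac{64}3\lambda^2m_T^2$. The divergence per episode is thus at most
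$$\frac{64}3\lambda^2\sum_T\mathbb E\frac{(\phi_T^\top v_T)^2}{\|\phi_T\|_1}\le\frac{64\lambda^2}\ell.$$
For $K\le\ell/(2048\epsilon^2)$, the total divergence is at most $1/2$. Pinsker's inequality bounds the total variation by $1/2$, and the offline fact above completes the proof. $\square$
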